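# Density Estimation Under Biased Sampling Without Overlap

Claude

*Autonomous unpublished manuscript*

### Abstract

A density on $[0,1]^d$ is to be estimated from $n$ biased observations whose known biasing functions are drawn from a known distribution. The log density lies in a Sobolev ball of integer order $s>d/2$, and the pooled biasing density is at least $\kappa$. No overlap among the biasing functions is assumed. For an integer $K\ge2$, consider the designs in which a chi-square measure of dependence between the biasing index and the observation is at most $K$; these include all designs with $K$ strata, of any shape. The largest minimax risk among them, in the ordinary symmetrized Kullback-Leibler loss, is shown to be of exact order
$$\min\{1,\ (\kappa n)^{-2s/(2s+d)}+(K^2/\kappa n)^{1-1/(2s)}\}.$$
The proof rests on an interpolation inequality and a trace inequality that require no connectivity. The estimator uses two smoothing parameters. For $d\ge2$ and two adjacent strata, the usual penalized likelihood estimator misses the minimax rate by a power of $n$, however its single smoothing parameter is chosen.

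*AMS subject classifications.* Primary 62G07; secondary 62C20, 46E35, 65D10.

*Key words and phrases.* Biased sampling, interpolation inequality, mean square contingency, minimax rate, Nash inequality, penalized likelihood, stratified sampling.

## 1 Introduction

Let $(t_i,X_i)$, $i=1,\cdots,n$, be independent pairs. The index $t_i$ has a known distribution $m$ on a set $\mathcal T$, and given $t_i$, the point $X_i\in\mathcal X=[0,1]^d$ has density proportional to $w(t_i,x)f(x)$. Here $w\ge0$ is known and measurable, with $\int w(t,x)dx=1$, and $f$ is a smooth unknown density. This is the two-stage model of Gu (1992). Call $(\mathcal T,m,w)$ the *design*. This article asks how bad a design can be for estimating $f$ if it covers the domain but need not be connected.

Let $p(x)=\int w(t,x)m(dt)$ be the pooled biasing density, assumed positive. Define a probability measure with uniform $x$-marginal by
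$$\gamma(dt,dx)=m(dt)\,\frac{w(t,x)}{p(x)}\,dx=\nu(dt)\,q_t(x)\,dx,$$
where $\nu$ is the $t$-marginal and $q_t$ the conditional density. Put
$$N=\int_{\mathcal T}\int_{\mathcal X}q_t(x)^2\,dx\,\nu(dt).\tag{1.1}$$
Then $N-1$ is Pearson's mean square contingency between $t$ and $x$ under $\gamma$. One may think of $N$ as the effective number of strata.

**Example 1.1** *A single biasing function.* If $\mathcal T$ is a singleton, then $N=1$. □

**Example 1.2** *Finitely many strata.* If $\mathcal T=\{1,\cdots,K\}$, then $\nu(t)q_t(x)\le1$, so $N\le K$. Equality holds when the $K$ strata $\{w(t,\cdot)>0\}$ are disjoint and all sampled. They may be arbitrary measurable sets. □

**Example 1.3** *Moving windows.* Let $t$ be uniform on $\mathcal X$ and let $w(t,\cdot)$ be uniform on $t+A$ modulo 1, for a measurable set $A\subset\mathcal X$ of positive volume. Then $p=1$ and $N=1/|A|$. □

Without smoothness, $f$ is identifiable in Example 1.2 only if the graph of overlaps among the strata is connected (Vardi, 1985; Gill, Vardi, and Wellner, 1988). Connectivity also underlies the finite-sample results of Clémençon and Laforgue (2022) and of Kleinberg, Saberi, Tan, and Velegkas (2026). For smooth densities, Efromovich (2004) gave the sharp minimax theory for one biasing function. Daskalakis, Kontonis, Tzamos, and Zampetakis (2021) extrapolated very smooth log densities from one truncated sample. Lee, Radak, Pabis, and York (2013) reported that spline likelihood fits work numerically without the usual overlap.

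Gu (1992) estimated $\log f$ by a smoothing spline; see Bamio and de Uña-Álvarez (2026) for a recent application. His condition is that the strata cover $\mathcal X$, with no mention of overlap, so disjoint strata are allowed. Their relative masses are then identified only through the continuity of $f$. His rates, however, are in a divergence between the *biased* densities, which is unchanged when $f$ is multiplied by a different constant on each disjoint stratum. The question of how well $f$ itself can be recovered remains. I know of no earlier bound for it that is uniform over the shapes and overlaps of the strata.

Suppose that $\log f$ lies in a Sobolev ball of integer order $s>d/2$, and let $K\ge2$ be an integer. Theorems 4.1 and 5.1 show that the largest minimax risk, among designs with $p\ge\kappa$ and $N\le K$, is of order
$$\min\Big\{1,\ (\kappa n)^{-2s/(2s+d)}+\Big(\frac{K^2}{\kappa n}\Big)^{1-1/(2s)}\Big\}.\tag{1.2}$$
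Thus consistency over all such designs is possible if and only if $K^2=o(\kappa n)$, in every dimension. Now fix $\kappa$. For $d=1$, two strata can already slow the rate to $n^{-1+1/(2s)}$. For $d\ge2$, all these designs retain the rate of ordinary sampling if and only if
$$K^2=O(n^\theta),\qquad \theta=\frac{2s(d-1)-d}{(2s-1)(2s+d)}>0 .$$
The estimator uses the design, $\kappa$, and the Sobolev ball. Adaptation and computation are not addressed.

Section 2 lists the assumptions. Section 3 proves the two inequalities on which the upper bound rests. Section 4 constructs the estimator, and Section 5 gives the matching lower bound. Section 6 shows that for $d\ge2$, Gu's estimator loses half a derivative on two adjacent strata.

## 2 Assumptions and Notation

Write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(\mathcal X)$, and $W^s$ for the $L^2$ Sobolev space of integer order $s>d/2$. Standard facts about $W^s$ are in Adams and Fournier (2003). Let
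$$J(g)=\sum_{i_1,\cdots,i_s}\|\partial_{i_1}\cdots\partial_{i_s}g\|^2,\qquad \mathcal H=\{g\in W^s:\textstyle\int g=0\},$$
and let $\mathcal G=\{g\in\mathcal H:\|g\|^2+J(g)\le B^2\}$ and $f_g=e^g/\int e^g$.

**Assumption A.1.** $f=f_{g_0}$ for some $g_0\in\mathcal G$.

**Assumption A.2.** $p\ge\kappa$ almost everywhere, where $0<\kappa\le1$.

**Assumption A.3.** $N<\infty$.

A.2 is a quantitative form of the covering condition. The positive constants $c$ and $C$ may change from line to line and depend only on $d$, $s$, and $B$.

The loss is $D(f,f')=\int(f-f')\log(f/f')$. Note that $D(f_g,f_h)$ is the average, over $\tau\in[0,1]$, of the variance of $g-h$ under $f_{h+\tau(g-h)}$. Members of $\mathcal G$ are uniformly bounded, by $b_0$ say, so
$$c\|g-h\|^2\le\int(\sqrt{f_g}-\sqrt{f_h})^2\le D(f_g,f_h)\le C\|g-h\|^2,\qquad g,h\in\mathcal G.\tag{2.1}$$

Define $Pu=\int\langle q_t,u\rangle q_t\,\nu(dt)$. Since $\int q_t\,\nu(dt)=1$, the operator $P$ satisfies $0\le P\le I$ and $P1=1$, and its trace is $N$. Put
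$$V(u)=\langle u,(I-P)u\rangle=\frac12\int\nu(dt)\iint\{u(x)-u(x')\}^2q_t(x)q_t(x')\,dx\,dx'.\tag{2.2}$$
This is the average conditional variance of $u(x)$ given $t$ under $\gamma$. When $p=1$, it is Gu's form $V$ at the uniform density. The associated bilinear forms are written $V(u,h)$ and $J(u,h)$.

Finally, $N(\Omega)=\int\nu(dt)\int_\Omega q_t^2$ defines a measure on $\mathcal X$ with total mass $N$. By Cauchy-Schwarz,
$$\langle u,Pu\rangle\le N(\Omega)\|u\|^2\qquad\text{if $u$ vanishes outside }\Omega.\tag{2.3}$$

## 3 Interpolation and Trace Inequalities

A.2 and A.3 are assumed in this section. The idea is that a function with small $V$ is close to a function with about $N$ values, while a smooth function cannot pass quickly from one value to the next.

The first lemma is the step function approximation of Kwok, Lau, Lee, Oveis Gharan, and Trevisan (2013, Lemma 3.1), with the local trace $N(\Omega)$ in place of their eigenvalue gap.

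**Lemma 3.1** *Let $u\in L^2$ and $\epsilon>0$.*

*(i) Suppose $u\ge0$, and let $M\ge2N(\{u>0\})$ be a positive integer. There is a set $S\ni0$ of at most $M$ real numbers with $\|\mathrm{dist}(u,S)\|^2\le2V(u)+\epsilon$.*

*(ii) For $u$ of any sign, there is such a set with at most $6N$ elements.*

*Proof:* Put $\eta=(2V(u)+\epsilon)/M$ and $\phi_{y,z}(v)=\min(v-y,z-v)_+$. As $z$ increases from $y$ to $\infty$, $\|\phi_{y,z}(u)\|^2$ increases continuously from $0$ to $\|(u-y)_+\|^2$.

Start with $y_0=0$. Given $y_j$, stop if $\|(u-y_j)_+\|^2\le\eta$. Otherwise choose $y_{j+1}$ so that $u_{j+1}=\phi_{y_j,y_{j+1}}(u)$ has squared norm $\eta$.

Suppose that $u_1,\cdots,u_M$ are all constructed. They are nonzero on disjoint subsets of $\{u>0\}$, and $\sum_j|u_j(x)-u_j(x')|\le|u(x)-u(x')|$. By (2.2) and (2.3),
$$V(u)\ge\sum_jV(u_j)\ge\eta\{M-N(\{u>0\})\}\ge M\eta/2>V(u),$$
a contradiction. So the procedure stops at some $j<M$, and $S=\{y_0,\cdots,y_j\}$ satisfies $\|\mathrm{dist}(u,S)\|^2\le M\eta$. This proves (i).

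For (ii), apply (i) to $u_+$ and $u_-$ with $M=\lceil2N\rceil$, and use $V(u_+)+V(u_-)\le V(u)$. □

The next lemma uses a familiar device from the theory of phase transitions (Modica, 1987).

**Lemma 3.2** *Let $Q$ be a cube of side $a$, and let $S$ be a set of $M\ge1$ real numbers. If $0\le v\in W^1(Q)$ and $\Omega=\{v>0\}$ has volume at most $|Q|/2$, then*
$$\int_Qv^2\le CM|\Omega|^{1/d}\int_Q\mathrm{dist}(v,S)|\nabla v|.\tag{3.1}$$
*For every $u\in W^1(Q)$,*
$$\inf_{y\in\mathbb R}\int_Q(u-y)^2\le CMa\int_Q\mathrm{dist}(u,S)|\nabla u|.\tag{3.2}$$

*Proof:* Let $\Gamma(y)=\int_0^y\mathrm{dist}(z,S)dz$ for $y\ge0$. The points of $[0,y]$ farther than $r$ from $S$ have measure at least $y-2Mr$. Integrating over $r$ gives $\Gamma(y)\ge y^2/(4M)$.

The function $\Gamma(v)$ vanishes on half of $Q$. By the Sobolev-Poincaré inequality, its $L^{d/(d-1)}(Q)$ norm is at most $C\int_Q|\nabla\Gamma(v)|$, with $C$ independent of $a$. Hölder's inequality on $\Omega$ gives (3.1). For (3.2), apply (3.1) to the positive and negative parts of $u-y$, where $y$ is a median of $u$ on $Q$. □

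**Theorem 3.1** *Under A.2 and A.3, for $u\in\mathcal H$ and $0<a\le1$,*
$$a\|u\|^2+a^2\|\nabla u\|^2\le C\{N^2V(u)+a^{2s}J(u)\}.\tag{3.3}$$
*Consequently,*
$$\|u\|^2\le C\big\{N^2V(u)+(N^2V(u))^{1-1/(2s)}J(u)^{1/(2s)}\big\}.$$

*Proof:* For $u\in W^1$ put
$$\mathcal E(u)=N^2V(u)+a^2\|\nabla u\|^2\ \ge\ 2Na\,V(u)^{1/2}\|\nabla u\|.\tag{3.4}$$
Take $S$ from Lemma 3.1(ii), apply (3.2) on $\mathcal X$, and let $\epsilon\to0$. This gives
$$\|u-\textstyle\int u\|^2\le CNV(u)^{1/2}\|\nabla u\|\le C\mathcal E(u)/a.\tag{3.5}$$

It remains to bound $a^2\|\nabla u\|^2$ for $u\in\mathcal H$. Changing $a$ by a factor of at most 2, assume that $1/a$ is an integer, and divide $\mathcal X$ into cubes $Q$ of side $a$. A subscript $Q$ restricts an integral to $Q$. The standard interpolation inequality on $Q$, followed by (3.2) with the same $S$, yields
$$\begin{aligned}a^2\|\nabla u\|_Q^2&\le C\inf_y\|u-y\|_Q^2+Ca^{2s}J_Q(u)\\&\le CN\|\mathrm{dist}(u,S)\|_Q\cdot a\|\nabla u\|_Q+Ca^{2s}J_Q(u).\end{aligned}$$
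Hence $a^2\|\nabla u\|_Q^2\le CN^2\|\mathrm{dist}(u,S)\|_Q^2+Ca^{2s}J_Q(u)$. Summing over $Q$ and letting $\epsilon\to0$,
$$\mathcal E(u)\le C\{N^2V(u)+a^{2s}J(u)\}.\tag{3.6}$$
Now (3.3) follows from (3.5) and (3.6). The last assertion follows by optimizing $a$. □

Related interpolation inequalities for a fixed double-well potential are given by Brazke, Götzmann, and Knüpfer (2025) and by Brusca, Donati, and Trifone (2025).

Theorem 3.1 controls only the worst direction. There may be about $N$ directions in which $V$ is small, and bounding each by the worst would lose a factor $N$ in the variance. The next theorem shows that all of them together obey the bound for one. The proof follows the method of Nash (1958), with an average over $t$ that uses the measure $N(\cdot)$.

**Theorem 3.2** *Under A.2 and A.3, for $0<a\le1$,*
$$\int\sup_{0\ne u\in\mathcal H}\frac{\langle q_t,u\rangle^2}{N^2V(u)+a^{2s}J(u)}\,\nu(dt)\le\frac Ca.$$

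*Proof:* The form $\mathcal E$ of (3.4) is closed on $W^1$ and does not increase under normal contractions. Let $L$ be its operator. By the Beurling-Deny criteria (Davies, 1989, §1.3), $e^{-\tau L}$ preserves positivity. It is symmetric and fixes constants. Put
$$u_t=e^{-\tau L}q_t,\qquad z_t=\|u_t\|^2,\qquad k_t=\int u_t(x)N(dx),\qquad \bar z(\tau)=\int z_t\,\nu(dt).$$
Then $u_t\ge0$, $\int u_t\,dx=1$, and $\int u_t\,\nu(dt)=e^{-\tau L}1=1$. Therefore
$$\int k_t\,\nu(dt)=N,\qquad 1\le\bar z\le N,\qquad -\bar z'=2\int\mathcal E(u_t)\,\nu(dt).$$
Differentiation under the integral is justified by $\mathcal E(u_t)\le\|q_t\|^2/\tau$. From (3.5),
$$-\bar z'\ge ca(\bar z-1).\tag{3.7}$$

Suppose $z_t\ge8$. Let $v=(u_t-z_t/4)_+$ and $\Omega=\{v>0\}$. Markov's inequality gives
$$|\Omega|\le4/z_t\le1/2,\qquad N(\Omega)\le4k_t/z_t.$$
Also $v^2\ge u_t^2-z_tu_t/2$, so $\|v\|^2\ge z_t/2$. Apply Lemma 3.1(i) with $M=1+\lfloor2N(\Omega)\rfloor$, then (3.1), and then (3.4) together with $\mathcal E(v)\le\mathcal E(u_t)$:
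$$z_t\le C\Big(1+\frac{k_t}{z_t}\Big)z_t^{-1/d}\,V(v)^{1/2}\|\nabla v\|\le C\Big(1+\frac{k_t}{z_t}\Big)z_t^{-1/d}\,\frac{\mathcal E(u_t)}{Na}.$$
That is, $\mathcal E(u_t)\ge cNa\,z_t^{2+1/d}/(z_t+k_t)$.

If $\bar z\ge16$, the set $G=\{t:z_t\ge8\}$ satisfies $\int_Gz_t\,d\nu\ge\bar z/2$. By the Cauchy-Schwarz and Jensen inequalities,
$$\int_G\frac{z_t^{2+1/d}}{z_t+k_t}\,d\nu\ge\frac{\big(\int_Gz_t^{1+1/(2d)}d\nu\big)^2}{\int(z_t+k_t)\,d\nu}\ge\frac{(\bar z/2)^{2+1/d}}{2N}.$$
So $-\bar z'\ge ca\bar z^{2+1/d}$ when $\bar z\ge16$. Together with (3.7), this gives $-\bar z'\ge ca(\bar z-1)\bar z^{1+1/d}$ for all $\tau>0$. Hence
$$\int_0^\infty(\bar z-1)\,d\tau\le\frac Ca\int_1^\infty z^{-1-1/d}dz\le\frac Ca.$$

By the spectral theorem, the supremum of $\langle q_t,u\rangle^2/\mathcal E(u)$ over nonzero $u\in W^1$ with mean zero is
$$\langle q_t-1,L^{-1}(q_t-1)\rangle=2\int_0^\infty(z_t-1)\,d\tau.$$
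Integrate over $t$ and use (3.6). □

By Theorem 3.1, $V+\lambda J$ is an equivalent square norm on $\mathcal H$ for every $\lambda>0$. The usual count of degrees of freedom holds for it.

**Lemma 3.3** *If $0<\lambda\le1$ and $\{u_j\}$ is an orthonormal basis of $(\mathcal H,V+\lambda J)$, then $\sum_jV(u_j)\le C\lambda^{-d/(2s)}$.*

*Proof:* Divide $\mathcal X$ into $l^d$ equal cubes. Suppose $u$ is orthogonal, on each cube, to the polynomials of degree less than $s$. This imposes at most $Cl^d$ conditions and gives $V(u)\le\|u\|^2\le Cl^{-2s}J(u)$. By the min-max principle, the $j$th eigenvalue of $V$ relative to $V+\lambda J$ is at most $\min(1,Cj^{-2s/d}/\lambda)$. Sum over $j$, using $2s>d$. □

## 4 Estimation with Two Smoothing Parameters

Theorem 3.2 bounds the variance in a linear problem. To use it, I first estimate the linear functional $V(g_0,\cdot)$. The logarithm is handled by expanding it in a series and estimating each power by a product of independent estimates. This technique comes from the estimation of smooth functionals (Ibragimov, Nemirovskii, and Khas'minskii, 1986; Nemirovski, 2000).

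Let $\mu(dt,dx)=m(dt)w(t,x)dx$, and let $\langle\cdot,\cdot\rangle_\mu$ be the inner product of $L^2(\mu)$. With $F=e^{g_0}$, the pairs $Z_i=(t_i,X_i)$ have $\mu$-density
$$r(t,x)=F(x)\Big/\int w(t,y)F(y)dy.$$
It takes values in $[1/\Lambda,\Lambda]$, where $\Lambda=2e^{2b_0}$. Put $\rho=1-1/(2\Lambda^2)$.

**Lemma 4.1** *Under A.1, for each $l\ge0$ there is a bounded estimate $\hat r$, based on $l$ observations, such that for all $z$ and all $\omega\in L^2(\mu)$,*
$$E\{1-\hat r(z)/\Lambda\}^2\le\rho^2,\qquad E\langle\omega,\hat r-r\rangle_\mu^2\le C\|\omega\|_\mu^2/(l+1).$$
*For $l=0$ one may take $\hat r=1$.*

*Proof:* The case $l=0$ is immediate. Assume $l\ge1$.

I first represent $r$ as
$$r(z)=\langle\beta,\Phi_0(z)\rangle\tag{4.1}$$
in a Hilbert space. Here $\|\beta\|\le B_2$, the map $\Phi_0$ is known and has its values in a compact set, and $B_2$ and the compact set depend only on $d,s,B$.

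Let $R_x$ be the reproducing kernel of $W^s$, with inner product $\langle\cdot,\cdot\rangle_s$. The map $x\mapsto R_x$ is continuous, so its range has a compact closed convex hull $\mathcal K$. This hull contains $\psi_t=\int w(t,x)R_x\,dx$. Since $W^s$ is a Banach algebra, $\|F\|_s\le B_1$ for a constant $B_1$. Also $\langle F,\psi\rangle_s\ge e^{-b_0}$ on $\mathcal K$.

Cover $\mathcal K$ by finitely many closed balls of radius $\delta=e^{-b_0}/(4B_1)$ with centers $\chi_i\in\mathcal K$. If $\psi_t$ is in the $i$th ball, the geometric series for $1/\langle F,\psi_t\rangle_s$ shows that $r(t,x)$ is the inner product of
$$\bigoplus_{k\ge0}\frac{F\otimes(2\delta F)^{\otimes k}}{\langle F,\chi_i\rangle_s^{k+1}}\qquad\text{and}\qquad\bigoplus_{k\ge0}R_x\otimes\Big(\frac{\chi_i-\psi_t}{2\delta}\Big)^{\otimes k}.$$
The $k$th terms have norm at most $C2^{-k}$. In particular, the second vector is a continuous function of $(\psi_t,x)$ on a compact set. Assign each $t$ to the first ball containing $\psi_t$, and take the direct sum over $i$. This gives (4.1).

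Fix $\eta$ by $\eta\{\Lambda^{1/2}+(\Lambda+B_2^2)^{1/2}\}=1/(2\Lambda)$. By compactness, $\mathcal T\times\mathcal X$ splits into at most $C$ measurable cells, on each of which the values of $\Phi_0$ have diameter at most $\eta$. Let $\Pi$ be $\mu$-averaging over cells, and put $\Phi=\Phi_0-\Pi\Phi_0$, with $\Phi=0$ on null cells. Let $\Sigma=\int\Phi\otimes\Phi\,d\mu$. Then
$$\|\Phi\|\le\eta,\qquad r=\Pi r+\langle\beta,\Phi\rangle,\qquad E\Phi(Z_1)=\Sigma\beta.$$

The estimate $\hat\beta=(I+l\Sigma)^{-1}\sum_{i\le l}\Phi(Z_i)$ has bias $-(I+l\Sigma)^{-1}\beta$ and covariance at most $\Lambda l\Sigma(I+l\Sigma)^{-2}$. So for every vector $v$,
$$E\langle\hat\beta-\beta,v\rangle^2\le(\Lambda+B_2^2)\langle v,(I+l\Sigma)^{-1}v\rangle.\tag{4.2}$$

Call a cell *heavy* if its $\mu$-measure is at least $1/(l\eta^2)$. On a heavy cell, let $\hat r$ be the histogram estimate of $\Pi r$ plus $\langle\hat\beta,\Phi\rangle$. Elsewhere let $\hat r=1$.

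On a heavy cell the histogram is unbiased, with variance at most $\Lambda\eta^2$. By (4.2) with $v=\Phi(z)$, the root mean square error of $\hat r(z)$ is then at most $1/(2\Lambda)$. Since $0\le1-r/\Lambda\le1-\Lambda^{-2}$, the first assertion follows on heavy cells. It is trivial on the others.

For the second assertion, the cells that are not heavy have total measure at most $C/l$, so they contribute at most $C\|\omega\|_\mu^2/l$. Assume then that $\omega$ vanishes on them. The histogram contributes the variance of a sample mean of $\Pi\omega$, which is at most $\Lambda\|\omega\|_\mu^2/l$. For the remaining term use (4.2) with $v=\int\omega\Phi\,d\mu$. For every vector $v'$ one has $\langle v,v'\rangle^2\le\|\omega\|_\mu^2\langle v',\Sigma v'\rangle$, and hence $\langle v,(I+l\Sigma)^{-1}v\rangle\le\|\omega\|_\mu^2/l$. □

**Lemma 4.2** *Under A.1 and A.2, there is a bounded linear functional $\hat U$ on $L^2(\mathcal X)$, determined by the data and the design, such that for every $h\in L^2(\mathcal X)$,*
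$$E\{\hat U(h)-V(g_0,h)\}^2\le CV(h)/(\kappa n).$$

*Proof:* Take disjoint blocks of observations of sizes $l_j=\lfloor n/(2j^2)\rfloor$, $j\ge1$. Let $\hat r_j$ be the estimate of Lemma 4.1 from block $j$. Put $y_j=1-\hat r_j/\Lambda$ and $y=1-r/\Lambda\in[0,\rho]$. Then $\log r=\log\Lambda-\sum_{k\ge1}y^k/k$. Define
$$\hat\ell=\log\Lambda-\sum_{k\ge1}y_1\cdots y_k/k.$$
The series converges uniformly, because $y_j=1-1/\Lambda$ for all large $j$.

Write $y_1\cdots y_k-y^k=\sum_{j\le k}y_1\cdots y_{j-1}y^{k-j}(y_j-y)$. Condition on the first $j-1$ blocks and apply the second bound of Lemma 4.1. Then use independence and the first bound. Since $l_j+1\ge n/(2j^2)$, this gives
$$E\langle\omega\,y_1\cdots y_{j-1}y^{k-j},\,y_j-y\rangle_\mu^2\le Cj^2\rho^{2(k-1)}\|\omega\|_\mu^2/n.$$
As $\sum_kk\rho^{k-1}<\infty$, Minkowski's inequality yields $E\langle\omega,\hat\ell-\log r\rangle_\mu^2\le C\|\omega\|_\mu^2/n$.

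Now let $\omega_h(t,x)=\{h(x)-\langle q_t,h\rangle\}/p(x)$ and $\hat U(h)=\langle\omega_h,\hat\ell\rangle_\mu$. Since $d\mu=p\,d\gamma$, one has $\|\omega_h\|_\mu^2\le V(h)/\kappa$. Since $\log r-g_0$ depends only on $t$, one has $\langle\omega_h,\log r\rangle_\mu=V(g_0,h)$. □

Let $g_\lambda$ minimize
$$-\hat U(g)+\frac12V(g)+\frac\lambda2J(g),\qquad g\in\mathcal H.$$
Put $\lambda_1=(\kappa n)^{-2s/(2s+d)}$ and $\lambda_2=(\kappa n)^{-1}$. Define $\tilde g$ as the $L^2$ projection of
$$(I-P)g_{\lambda_1}+Pg_{\lambda_2}\tag{4.3}$$
onto the closed convex set $\mathcal G$. For disjoint strata, (4.3) takes the shape within each stratum from an ordinarily smoothed fit, and the level of each stratum from an undersmoothed fit.

**Theorem 4.1** *Under A.1 - A.3, for all $n\ge1$,*
$$E\,D(f_{\tilde g},f_{g_0})\le C\min\Big\{1,\ (\kappa n)^{-2s/(2s+d)}+\Big(\frac{N^2}{\kappa n}\Big)^{1-1/(2s)}\Big\}.$$

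*Proof:* The loss is bounded on $\mathcal G$, so assume $\kappa n\ge N^2$. Write $e_\lambda=g_\lambda-g_0$ and $\xi=\hat U-V(g_0,\cdot)$. The normal equations give
$$(V+\lambda J)(e_\lambda,h)=\xi(h)-\lambda J(g_0,h),\qquad h\in\mathcal H.\tag{4.4}$$
Expand in an orthonormal basis $\{u_j\}$ of $(\mathcal H,V+\lambda_1J)$. Lemmas 4.2 and 3.3 give
$$EV(e_{\lambda_1})\le2\sum_jE\xi(u_j)^2+2\lambda_1J(g_0)\le\frac{C\lambda_1^{-d/(2s)}}{\kappa n}+C\lambda_1\le C\lambda_1.\tag{4.5}$$

For $\lambda=\lambda_2$ and any fixed $h$, (4.4) and Lemma 4.2 give
$$E\{(V+\lambda_2J)(e_{\lambda_2},h)\}^2\le C\lambda_2V(h)+C\lambda_2^2J(h)=C\lambda_2(V+\lambda_2J)(h).$$
Take $h$ to represent the functional $\langle q_t,\cdot\rangle$ in $(\mathcal H,V+\lambda_2J)$. With $a=(N^2\lambda_2)^{1/(2s)}\le1$, this reads
$$E\langle q_t,e_{\lambda_2}\rangle^2\le C\lambda_2N^2\sup_{0\ne u\in\mathcal H}\frac{\langle q_t,u\rangle^2}{N^2V(u)+a^{2s}J(u)}.$$
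Integrating over $t$ and applying Theorem 3.2,
$$E\langle e_{\lambda_2},Pe_{\lambda_2}\rangle\le C\lambda_2N^2/a=Ca^{2s-1}.\tag{4.6}$$

The error of (4.3) is $(I-P)e_{\lambda_1}+Pe_{\lambda_2}$. Since $0\le P\le I$, and projection onto $\mathcal G$ does not increase the error,
$$\|\tilde g-g_0\|^2\le2V(e_{\lambda_1})+2\langle e_{\lambda_2},Pe_{\lambda_2}\rangle.$$
The theorem follows from (4.5), (4.6), and (2.1). □

Note that if $N<2$, then $P$ has trace $N-1$ on functions of mean zero, so $V(u)\ge(2-N)\|u\|^2$ on $\mathcal H$. By (4.5), the projection of $g_{\lambda_1}$ onto $\mathcal G$ then has risk at most $C\lambda_1/(2-N)$. This is why (1.2) is stated for $K\ge2$.

Theorem 4.1 also holds for Vardi's model with fixed sample sizes $n_t$ and $m(t)=n_t/n$, provided that $\min_tn_t\ge12\log n$. Draw $\lfloor n/2\rfloor$ labels from $m$ and attach to each an unused observation from that stratum. By Chernoff's bound, some stratum runs out with probability at most $\sum_te^{-n_t/6}\le1/n$, and one may report $\tilde g=0$ in that case.

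## 5 Least Favorable Designs

**Theorem 5.1** *For every $n\ge1$, $0<\kappa\le1$, and integer $K\ge2$, there is a design with $K$ disjoint strata, with $p\ge\kappa$ and $N=K$, for which*
$$\inf_{\hat f}\sup_{g_0\in\mathcal G}E\,D(\hat f,f_{g_0})\ge c\min\Big\{1,\ (\kappa n)^{-2s/(2s+d)}+\Big(\frac{K^2}{\kappa n}\Big)^{1-1/(2s)}\Big\}.$$

*Proof:* Let $a=\frac13\min\{1,(K^2/\kappa n)^{1/(2s)}\}$. Cut $\mathcal X$ along the hyperplanes $x_1=1/3+ja/K$, $j=1,\cdots,K-1$, into slabs $A_1,\cdots,A_K$. Put
$$p=\kappa+3(1-\kappa)1_{\{x_1<1/3\}},\qquad m(t)=\int_{A_t}p,\qquad w(t,\cdot)=p\,1_{A_t}/m(t).$$
This design has pooled density $p$ and $N=K$. Apply the variance identity preceding (2.1) within each stratum. It shows that the Kullback-Leibler divergence between the laws of the data under $g,h\in\mathcal G$ is at most
$$Cn\sum_t\inf_{y\in\mathbb R}\int_{A_t}(g-h-y)^2p.\tag{5.1}$$
Since $D$ dominates the squared Hellinger distance, it suffices to bound the Hellinger risk from below, using (2.1).

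Let $H$ be smooth and nondecreasing, equal to 0 on $(-\infty,0]$ and to 1 on $[1,\infty)$. Let $g$ be $\alpha H((x_1-1/3)/a)$ minus its mean, where $\alpha^2=c_0a^{2s-1}$. For a small constant $c_0$, $g\in\mathcal G$. Also $\|g\|^2\ge\alpha^2/6$.

On each $A_t$, $g$ differs from a suitable constant only within the layer $1/3<x_1<1/3+a$, and there by at most $C\alpha/K$. So for the pair $(g,0)$, (5.1) is at most
$$Cn\kappa a\alpha^2/K^2\le Cc_0.$$
Le Cam's two-point bound gives risk at least $ca^{2s-1}$. This accounts for the term involving $K$. It also proves the theorem when $\kappa n$ is bounded by a constant.

For larger $\kappa n$, let $b=(\kappa n)^{-1/(2s+d)}$. Place $M\asymp b^{-d}$ disjoint cubes of side $b$ in $\{x_1>1/3\}$. Let $\phi_j$ be the copy, rescaled to the $j$th cube, of a fixed nonzero smooth function with compact support, mean zero, and absolute value at most 1.

For a small constant $c_1$, the functions $c_1b^s\sum_j\epsilon_j\phi_j$, $\epsilon\in\{0,1\}^M$, lie in $\mathcal G$. For any two of them, (5.1) is at most $Cc_1^2n\kappa b^{2s}\le Cc_1^2M$. The Varshamov-Gilbert bound selects at least $2^{M/8}$ of them at squared distances at least $cc_1^2b^{2s}$. Fano's method (Tsybakov, 2009, Lemma 2.9 and Theorem 2.5) then gives risk at least $cb^{2s}$. □

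Theorems 4.1 and 5.1 together prove (1.2).

Note that Shannon's mutual information cannot replace the contingency. In the construction above, take $\kappa=1$, $K=n\ge3$, and $a=1/(3\log n)$. The mutual information under $\gamma$ is the entropy of $m$, which is at most $\log3+1/3$. Yet the same two-point argument gives risk at least $c(\log n)^{1-2s}$.

## 6 Penalized Likelihood Estimation

The estimator $\hat g_\lambda$ of Gu (1992) minimizes
$$-\frac1n\sum_{i=1}^ng(X_i)+\frac1n\sum_{i=1}^n\log\int w(t_i,x)e^{g(x)}dx+\frac\lambda2J(g),\qquad g\in\mathcal H.\tag{6.1}$$
Consider the simplest design without overlap:
$$A_1=\{x_1<1/2\},\qquad A_2=\{x_1\ge1/2\},\qquad m(1)=m(2)=1/2,\qquad w(t,\cdot)=2\cdot1_{A_t}.$$
Here $p=1$ and $N=2$. For $d\ge2$, Theorem 4.1 gives the rate $n^{-2s/(2s+d)}$ of ordinary sampling.

The next theorem shows that (6.1) does no better than that rate with $s$ replaced by $s-1/2$. For $d=s=2$, this is $n^{-3/5}$ against $n^{-2/3}$. The conflict between two amounts of smoothing resembles the one found by Rice (1986) for partial splines.

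**Theorem 6.1** *Let $d\ge2$ and take the design above. For all large $n$ there is a $g_0\in\mathcal G$ under which, with probability at least $1/2$,*
$$D(f_{\hat g_\lambda},f_{g_0})\ge c\,n^{-(2s-1)/(2s-1+d)}$$
*simultaneously for all $\lambda>0$ for which (6.1) has a minimizer.*

*Proof:* Note that $s\ge2$. Put $b=n^{-1/(2s-1+d)}$ and
$$\alpha^2=c_0b^{2s-1}=c_0/(nb^d).$$
Let $H$ be smooth, odd, nondecreasing, and equal to 1 on $[1,\infty)$. Fix $c_0$ small enough that $g_0=\alpha H((x_1-1/2)/b)$ lies in $\mathcal G$. With $\sigma=\mathrm{sign}(x_1-1/2)$, for large $n$,
$$V(g_0)\le\|g_0-\alpha\sigma\|^2\le2b\alpha^2,\qquad\langle\sigma,g_0\rangle\ge\alpha/2.\tag{6.2}$$
For $h\in\mathcal H$, let $h^\circ=h-Ph$, which is $h$ centered on each half. Define
$$\zeta(h)=\frac1n\sum_ih^\circ(X_i)-Eh^\circ(X_1).$$
Then $E\zeta(h)^2\le CV(h)/n$.

*Step 1: three events.* First, the stratum counts $n_t$ satisfy $|n_t/n-1/2|\le\alpha$ with probability tending to 1, since $n\alpha^2\to\infty$.

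Second, take $M\asymp b^{-d}$ bumps $\phi_j$ of width $b$ as in Section 5, now supported in $\{x_1<1/4\}$. Let $Y=\sum_j|\zeta(\phi_j)|$. As $nb^d\to\infty$, one has $E\zeta(\phi_j)^2\ge cb^d/n$ and $E\zeta(\phi_j)^4\le C(b^d/n)^2$. By Hölder's inequality, $EY\ge cM(b^d/n)^{1/2}\ge c\alpha$. Changing one observation changes $Y$ by at most $2/n$, so $\mathrm{var}\,Y\le C/n=o(\alpha^2)$ by the Efron-Stein inequality. Thus $Y\ge c\alpha$ with probability tending to 1.

Third, let $\mathcal H_1$ consist of the members of $\mathcal H$ that depend on $x_1$ only. Apply Lemma 3.3 in dimension one, and then Markov's inequality. With probability at least $3/4$,
$$\zeta(h)^2\le\frac C{nb}(V+b^{2s}J)(h)\qquad\text{for all }h\in\mathcal H_1.\tag{6.3}$$

For large $n$ the three events hold together with probability at least $1/2$. Work on their intersection. Suppose that for some $\lambda$, with $\hat g=\hat g_\lambda$,
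$$D(f_{\hat g},f_{g_0})\le\delta^2\alpha^2,\qquad0<\delta\le1.$$
I shall derive a contradiction when $\delta$ is a small constant.

*Step 2: linearization.* Write $\hat f=f_{\hat g}$, $f_0=f_{g_0}$, and $v=\log(\hat f/f_0)$. Then
$$\hat f-f_0=f_0v+f_0(e^v-1-v).$$
The last term is nonnegative. Its integral is a Kullback-Leibler divergence, and so is at most $\delta^2\alpha^2$. Pinsker's inequality gives $\|\hat f-f_0\|_1\le C\delta\alpha$, and therefore $\|v\|_1\le C\delta\alpha$.

Also $f_0=1+g_0+O(\alpha^2)$ uniformly, so $\|\hat f-1-g_0-v\|_1\le C\alpha^2$. Integration shows that $|\int v|\le C\alpha^2$. As $\hat g-g_0=v-\int v$,
$$\|\hat g-g_0\|_1\le C\delta\alpha,\qquad\|\hat f-1-\hat g\|_1\le C\alpha^2.\tag{6.4}$$

Stationarity of (6.1) reads
$$\frac1n\sum_ih^\circ(X_i)=\sum_t\frac{n_t/n}{\int_{A_t}\hat f}\int_{A_t}h^\circ\hat f+\lambda J(\hat g,h),\qquad h\in\mathcal H.$$
The ratios on the right are $1+O(\alpha)$. By (6.4), the sum over $t$ is $V(\hat g,h)+O(\alpha^2\|h\|_\infty)$. In the same way, $Eh^\circ(X_1)=V(g_0,h)+O(\alpha^2\|h\|_\infty)$. Hence
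$$|(V+\lambda J)(\hat g,h)-V(g_0,h)-\zeta(h)|\le C\alpha^2\|h\|_\infty.\tag{6.5}$$

*Step 3: large $\lambda$.* Let $a=Tb$, where $T\ge1$ is a constant to be chosen, and take $n$ so large that $a\le1$. Suppose $\lambda\ge a^{2s}$.

Let $h\in\mathcal H_1$ satisfy $(V+\lambda J)(h,u)=\langle\sigma,u\rangle$ for all $u\in\mathcal H_1$. Averaging $u$ over $x_2,\cdots,x_d$ changes neither side, so the identity holds for all $u\in\mathcal H$. In particular $(V+\lambda J)(h)\le\|h\|$, and (3.3) gives
$$(V+\lambda J)(h)\le C/a,\qquad\|h\|_\infty\le\|\nabla h\|\le Ca^{-3/2}.$$
Insert this $h$ in (6.5), and use (6.2) and (6.3):
$$|\langle\sigma,\hat g\rangle|\le C\alpha T^{-1/2}+C(Tnb^2)^{-1/2}+C\alpha^2(Tb)^{-3/2}\le C\alpha T^{-1/2}.$$
The last step uses $d\ge2$ for the second term and $s\ge2$ for the third. Fix $T$ so that the bound is at most $\alpha/4$. But (6.2) and (6.4) give $\langle\sigma,\hat g\rangle\ge\alpha/2-C\delta\alpha$, a contradiction for small $\delta$.

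*Step 4: small $\lambda$.* Suppose $\lambda<(Tb)^{2s}$, and take $h=\sum_j\mathrm{sign}(\zeta(\phi_j))\phi_j$. Then $\zeta(h)=Y$, $h^\circ=h$, and $\|h\|_\infty\le1$. Since $g_0$ is constant on the support of $h$, integration by parts gives
$$\lambda|J(\hat g,h)|=\lambda\,|\langle\hat g-g_0,(-\Delta)^sh\rangle|\le CT^{2s}\|\hat g-g_0\|_1.$$
Also $|V(\hat g-g_0,h)|\le\|\hat g-g_0\|_1$. By (6.4) and (6.5),
$$c\alpha\le Y\le CT^{2s}\delta\alpha+C\alpha^2.$$
This fails for small $\delta$ and large $n$. The loss therefore exceeds $\delta^2\alpha^2$ for every $\lambda$. □

Since the bound is simultaneous in $\lambda$, it applies to every data-driven choice of the smoothing parameter, and also to a choice made with knowledge of $g_0$.
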